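\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\speedup}{\textit{speedup}}

\title{Parallel Linear Search with no Coordination,\\ Two Boxes at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A treasure lies in a uniformly random box $x\in\{1,\dots,M\}$, and $k$ searchers look for it by running independent copies of one randomized algorithm. The speed-up of the algorithm is the reciprocal of the expected ratio between the search time and $x$. Korman and Rodeh showed that the best speed-up tends to $k(k+1)/(3k-1)$ as $M$ grows, by passing to a continuous optimization problem and back.

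We give a short proof of their theorem, for every $k\ge1$ and with an explicit error term. The search time is compared with a sum over pairs of boxes. One use of the inequality of arithmetic and geometric means bounds the term of each pair. Opening the boxes in the order of suitable independent random keys meets all of these bounds at once.
\end{abstract}

\section{Introduction}

A parallel search algorithm is \emph{non-coordinating} if its searchers run the same program, use independent coins, and never communicate. Fraigniaud, Korman and Rodeh \cite{FKR16} proposed such algorithms as a way to tolerate faults, and asked how much speed is lost to the overlap between searchers.

In the linear search problem there are boxes $1,\dots,M$, listed by importance, and one of them holds a treasure. Each of $k$ searchers opens one box per step. Let $T_x$ be the first step at which some searcher opens box $x$, when the treasure is there. A lone searcher going through the list in order has $T_x=x$. For a uniformly placed treasure, Korman and Rodeh \cite{KR16} therefore measure a non-coordinating algorithm $A$ by
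\[
\theta_A(k)=\frac1M\sum_{x=1}^M\frac{\E[T_x]}{x}.
\]
Its speed-up is $1/\theta_A(k)$.\footnote{This is the quantity bounded in the proofs of \cite{KR16}. The introduction there writes the speed-up as the average of $x/\E[T_x]$. That cannot be meant literally, since opening the boxes in reverse order makes this average at least $\ln M-1$.} Let $\theta_M(k)$ be the infimum of $\theta_A(k)$ over all non-coordinating algorithms for $M$ boxes, and put
\[
\speedup(k)=\liminf_{M\to\infty}\frac1{\theta_M(k)}.
\]

\subsection{Our Results}

We give a new proof of the main theorem of \cite{KR16}, in the following quantitative form. Write
\[
c_k=\frac{3k-1}{k(k+1)},\qquad H_M=1+\frac12+\dots+\frac1M .
\]

\begin{theorem}\label{thm:main}
For all integers $k,M\ge1$ we have $|\theta_M(k)-c_k|\le H_M/M$. In particular,
\[
\speedup(k)=\frac{k(k+1)}{3k-1}.
\]
\end{theorem}

For $k\ge2$, the limit is attained by Algorithm~\ref{alg:keys}.

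\begin{algorithm}
\caption{Search by random keys, as run by each searcher.}\label{alg:keys}
\begin{algorithmic}
\For{$x=1$ to $M$}
  \State draw $U_x$ uniformly and independently from $(0,1)$, and set $K_x=x/U_x^{k-1}$
\EndFor
\State open the boxes in increasing order of $K_x$
\end{algorithmic}
\end{algorithm}

The idea of the proof is to measure time by counting boxes. Imagine one extra searcher running the same algorithm. By the time the $k$ real searchers reach box $x$, the extra one has opened at most $T_x$ boxes. Counting them one by one gives a sum in which every term involves only two boxes. We minimize over each pair separately (Lemma~\ref{lm:two}), and the keys of Algorithm~\ref{alg:keys} turn out to be optimal for every pair. So a single lemma gives both directions of the theorem. We never have to find the optimal behavior at a given time step, and the only integral we evaluate is that of a power function over $[0,1]$.

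The proof is complete by Theorem~\ref{thm:lower} and uses no outside results. Two short supplements follow it. Section~\ref{sct:other} determines, for $k\ge2$ and any known distribution on finitely many boxes, the optimal expected search time to within one step. Appendix~\ref{apx:original} shows by the same method that the algorithm of \cite{KR16} also attains the limit. We do not treat the low-memory variant studied there.

\subsection{Related Work}

The model is from \cite{FKR16}, where the treasure is placed by an adversary and the optimal speed-up is $(k+1)^2/4k$. The proof in \cite{KR16} builds on that paper. It replaces an algorithm by a continuous function of box and time, extends an optimization lemma of \cite{FKR16} to unbounded weights, and solves for the optimal function at each time. It then integrates this function over three regions and deals with the singularity at the origin by a rescaling argument called zooming. The matching algorithm is analyzed through a separate inequality for products.

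The closest later work is \cite{KR17} (see also the journal paper \cite{FKR19}). It shortens the proof of the optimization lemma and finds an exactly optimal algorithm for every known distribution. It computes the asymptotic optimum for weights $x^{-b}$ with $0<b<1$, again through continuous functions and zooming. Our problem corresponds to $b=1$, which its lower bound on the time covers and its upper bound does not. A game-theoretic proof that the algorithm of \cite{KR17} is optimal appears in \cite{KR18}.

We borrow several ideas. That a searcher opens at most $t$ boxes in $t$ steps is the ``column requirement'' of \cite{FKR16,KR16}. The distribution of our keys is modeled on the optimal profile $\min(1,\alpha x^{1/(k-1)})$ found in \cite{KR16}. Sorting items by a weight divided by a uniform variable is the device behind sequential Poisson sampling \cite{Ohl98} and priority sampling \cite{DLT07}. For a single searcher, splitting the cost into pairs is standard; see \cite{BM85} for list search and \cite{FDBW26} for a recent use. What we add is the reduction to pairs for $k$ searchers, and the two-box inequality that makes it tight.

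\section{Preliminaries}

\subsection{Setup}

A searcher learns nothing useful until the search ends, so an algorithm is just a random sequence of boxes. Let $\tau_x$ be the first position of $x$ in this sequence. Then $T_x$ is the minimum of $k$ independent copies of $\tau_x$. We may assume that every $\tau_x$ is finite almost surely, as otherwise $\theta_A(k)=\infty$.

For a random variable $X$, let $X^*$ denote the minimum of $k$ independent copies of $X$. In an expression such as $\Pr[Y<X^*]$, the variable $Y$ is always taken \emph{independent} of these copies. The probability thus depends only on the distributions of $X$ and $Y$.

\subsection{One Searcher}

If $k=1$, the $\tau_x$ are distinct positive integers, so their product is at least $M!$. By the AM--GM inequality, $\frac1M\sum_x\tau_x/x\ge1$. Opening the boxes in order gives equality. Hence $\theta_M(1)=1=c_1$, and from now on $k\ge2$.

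\subsection{A Sum over Pairs}

Both bounds will lead to the same quantity $S$, defined by
\[
g(u)=1-\frac{k-1}{k+1}\,u^{1/(k-1)},\qquad
S=\sum_{1\le x<y\le M}\frac1y\,g\Big(\frac xy\Big).
\]

\begin{claim}\label{clm:sum}
$c_kM-H_M\le S\le c_kM$.
\end{claim}

\begin{proof}
On $[0,1]$ the function $g$ is positive and decreasing, with $g(0)=1$ and
\[
\int_0^1g(u)\,du=1-\frac{k-1}{k+1}\cdot\frac{k-1}{k}=c_k .
\]
Comparing with the left and right Riemann sums, $\frac1y\sum_{x=1}^{y-1}g(x/y)$ lies between $c_k-1/y$ and $c_k$. Now sum over $y=1,\dots,M$.
\end{proof}

\section{Comparing Two Boxes}

\begin{lemma}\label{lm:two}
Let $0<x\le y$ be real numbers, let $r=(x/y)^{1/(k-1)}$, and let $X,Y$ be real random variables without atoms. Then
\[
\frac1x\Pr[Y<X^*]+\frac1y\Pr[X<Y^*]\;\ge\;\frac1y\,g\Big(\frac xy\Big).
\]
Equality holds if $\Pr[X>s]=r\Pr[Y>s]$ for all $s$ in the range of $Y$.
\end{lemma}

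\begin{proof}
Let $F(s)=\Pr[X>s]$ and $G(s)=\Pr[Y>s]$. Ties between independent copies have probability zero, so
\begin{equation}\label{eq:three}
\begin{aligned}
\E[F(Y)^k]&=\Pr[Y<X^*],\\
\E[G(Y)^k]&=\tfrac1{k+1},\\
k\,\E[F(Y)G(Y)^{k-1}]&=\Pr[Y^*<X]=1-\Pr[X<Y^*].
\end{aligned}
\end{equation}
The second line is the probability that a given one of $k+1$ copies of $Y$ is the smallest. The third splits the event $Y^*<X$ according to which of the $k$ copies is the smallest.

By AM--GM, $u^k+(k-1)v^k\ge kuv^{k-1}$ for $u,v\ge0$, with equality when $u=v$. Put $u=F(Y)$ and $v=rG(Y)$, and take expectations:
\[
\Pr[Y<X^*]+\frac{k-1}{k+1}\,r^k\;\ge\;r^{k-1}\big(1-\Pr[X<Y^*]\big).
\]
Dividing by $x$ and using $r^{k-1}/x=1/y$ gives the inequality. Under the stated condition $u=v$, so it is an equality.
\end{proof}

Given random variables $K_1,\dots,K_M$ without atoms, define
\[
\Phi(K)=\sum_{x=1}^M\frac1x\sum_{y\ne x}\Pr[K_y<K_x^*].
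\]

\begin{corollary}\label{cr:pairs}
$\Phi(K)\ge S$, with equality for the keys of Algorithm~\ref{alg:keys}.
\end{corollary}

\begin{proof}
For each $x<y$, apply Lemma~\ref{lm:two} to the two terms of $\Phi(K)$ that involve both $x$ and $y$. The keys of Algorithm~\ref{alg:keys} satisfy $K_x\ge x$ and $\Pr[K_x>s]=(x/s)^{1/(k-1)}$ for $s\ge x$. So for $x<y\le s$ we have $\Pr[K_x>s]=(x/y)^{1/(k-1)}\Pr[K_y>s]$, which is the condition for equality.
\end{proof}

\section{Upper Bound}

We first bound the speed-up from above, that is, $\theta_A(k)$ from below.

\begin{theorem}\label{thm:upper}
Every non-coordinating algorithm $A$ on $M$ boxes has $\theta_A(k)\ge c_k-H_M/M$.
\end{theorem}

\begin{proof}
To break ties, let $K_x=\tau_x+U$, where $U$ is uniform on $(0,1)$ and independent of the algorithm. Then $K_x$ has no atoms, and $\lfloor K_x^*\rfloor$ is distributed as $T_x$. A searcher opens at most one box per step, so for every $s\ge0$,
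\[
\sum_y\Pr[K_y<s]\le\sum_y\Pr\big[\tau_y\le\lfloor s\rfloor\big]\le\lfloor s\rfloor .
\]
Averaging over $s$ distributed as $K_x^*$, and dropping the term $y=x$, gives
\begin{equation}\label{eq:atleast}
\E[T_x]\ge\sum_{y\ne x}\Pr[K_y<K_x^*].
\end{equation}
Divide by $x$ and sum. By Corollary~\ref{cr:pairs} and Claim~\ref{clm:sum}, $M\theta_A(k)\ge\Phi(K)\ge S\ge c_kM-H_M$.
\end{proof}

\section{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
If $A$ is Algorithm~\ref{alg:keys}, then $\theta_A(k)\le c_k+H_M/M$.
\end{theorem}

\begin{proof}
Fix a box $x$, and follow the searcher whose key for $x$ is the smallest of the $k$. This key is $K_x^*$. The searcher was selected by looking only at keys for $x$, so its other keys have their original distributions and are independent of $K_x^*$. Before opening $x$, it opens exactly those boxes $y\neq x$ whose keys are below $K_x^*$. Therefore
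\begin{equation}\label{eq:atmost}
\E[T_x]\le1+\sum_{y\ne x}\Pr[K_y<K_x^*].
\end{equation}
Divide by $x$ and sum. By Corollary~\ref{cr:pairs} and Claim~\ref{clm:sum}, $M\theta_A(k)\le H_M+\Phi(K)=H_M+S\le H_M+c_kM$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the case $k=1$, prove Theorem~\ref{thm:main}.

\subsection{Other Distributions}\label{sct:other}

Only Claim~\ref{clm:sum} used the particular weights $1/x$. The rest of the argument applies to the Bayesian problem of \cite{KR17} on finitely many boxes.

\begin{corollary}
Let $k\ge2$, and let the treasure be in box $x$ with known probability $p_x$, where $p_1\ge\dots\ge p_M>0$. The least expected search time $\sum_xp_x\E[T_x]$ of a non-coordinating algorithm lies between $S_p$ and $S_p+1$, where
\[
S_p=\sum_{x<y}p_y\,g(p_y/p_x).
\]
\end{corollary}

\begin{proof}
Multiply \eqref{eq:atleast} by $p_x$, sum over $x$, and apply Lemma~\ref{lm:two} with $1/p_x$ and $1/p_y$ in place of $x$ and $y$. This gives the lower bound. The keys $K_x=1/(p_xU_x^{k-1})$ give equality for every pair, as in Corollary~\ref{cr:pairs}. Searching in their order satisfies \eqref{eq:atmost}, and $\sum_xp_x=1$ gives the upper bound.
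\end{proof}

\appendix

\section{The Algorithm of Korman and Rodeh}\label{apx:original}

This appendix is not needed for Theorem~\ref{thm:main}. Let $B$ be the algorithm of \cite{KR16}: at step $t\le M$, a searcher opens a box chosen uniformly among those in $\{1,\dots,\min(kt,M)\}$ that it has not yet opened. Implied constants below depend only on $k$.

\begin{claim}
For every $k\ge2$, $\theta_B(k)\le c_k+O(H_M^2/M)$.
\end{claim}

\begin{proof}
Let $K_x=\tau_x+U$ as in Theorem~\ref{thm:upper}. No box is opened twice, so $\sum_y\Pr[K_y<s]\ge\lfloor s\rfloor-1$ for $1\le s<M+1$. Averaging over $s$ distributed as $K_x^*$ gives $\E[T_x]\le2+\sum_{y\ne x}\Pr[K_y<K_x^*]$. Hence $M\theta_B(k)\le2H_M+\Phi(K)$.

Fix $x<y$, and let $r=(x/y)^{1/(k-1)}$. Box $x$ becomes available at step $a=\lceil x/k\rceil$, and box $y$ at step $b=\lceil y/k\rceil$. At step $t$, each available unopened box is chosen with probability $1/(\min(kt,M)-t+1)$. So $\Pr[\tau_x>t]=\rho\Pr[\tau_y>t]$ for all integers $t\ge b-1$, where
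\[
\rho=\prod_{t=a}^{b-1}\Big(1+\frac1{(k-1)t}\Big)^{-1}.
\]
Taking logarithms, $\ln\rho=\frac1{k-1}\ln(a/b)+O(1/a)=\ln r+O(1/x)$, so $\rho=r(1+O(1/x))$.

Adding $U$ interpolates the tail probabilities linearly. Thus $\Pr[K_x>s]=\rho\Pr[K_y>s]$ for all $s\ge b$, which covers the range of $K_y$. By \eqref{eq:three} with $F(Y)=\rho G(Y)$, the pair $x,y$ contributes to $\Phi(K)$ exactly
\[
\frac1x\cdot\frac{\rho^k}{k+1}+\frac1y\Big(1-\frac{k\rho}{k+1}\Big)
=\frac1y\,g\Big(\frac xy\Big)+O\Big(\frac1{xy}\Big),
\]
where we used $r^k/x=r/y$ and $r\le1$. Summing over the pairs gives $\Phi(K)=S+O(H_M^2)$, and Claim~\ref{clm:sum} finishes the proof.
\end{proof}

\end{document}
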